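\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\psR}{\overline{R}}
\newcommand{\lb}{\lambda}
\newcommand{\blb}{\boldsymbol{\lambda}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tl}{\widetilde{l}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tbl}{\widetilde{\mathbf{l}}}
\newcommand{\tbL}{\widetilde{\mathbf{L}}}
\newcommand{\ubQ}{\mathcal{Q}}
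\newcommand{\KL}{\mathrm{KL}}

\title{Experts with Lower-Bounded Loss Feedback:\\ Optimal Regret for Every Slack Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the best expert problem with lower-bounded loss feedback, the learner sees the loss of the expert it chose and a lower bound on the loss of each of the $N$ experts. Gofer and Gilboa proved a regret bound of $O(\sqrt{(q+\|\bsig\|^2)\log N})$ for this model, where $q$ is the relative quadratic variation of the lower bounds and $\sigma_i^2$ is the sum of the squared slacks of expert $i$. Their algorithm is tuned with a bound on $q+\|\bsig\|^2$. We give an algorithm with no parameters whose pseudo-regret is $O(\sqrt{q\log N}+\sum_r\sigma_{(r)}/\sqrt r)$, where $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$. This is never of larger order than the earlier bound, and its bandit term has no logarithmic factor. It holds for every horizon, for unbounded losses, and against adaptive adversaries, and against such adversaries it is optimal up to a universal constant for every sorted profile of slacks. If a bound $a_i\ge\sigma_i$ is known for each expert, the minimax rate becomes $\Theta(\sqrt{q\log N}+\|\ba\|)$, for oblivious and adaptive adversaries alike. Both upper bounds come from charging experts a toll when their probability exceeds a threshold.
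\end{abstract}

\section{Introduction}\label{sec:intro}
In the best expert problem, a learner $A$ plays against an adversary for $T$ rounds, using $N\ge2$ experts. On round $t$ the adversary fixes a loss vector $\bl_t\in\RR^N$, while the learner draws an expert $I_t$ from a distribution $\bp_t$ and pays $l_{I_t,t}$. Write $L_{A,T}=\sum_t l_{I_t,t}$ and $L_{j,T}=\sum_t l_{j,t}$. The \emph{pseudo-regret} of the learner is
\[
\psR_{A,T}=\E L_{A,T}-\min_j\E L_{j,T}\;.
\]
An \emph{adaptive} adversary may base its choice on $I_1,\ldots,I_{t-1}$. An \emph{oblivious} one makes all its choices in advance, and in that case the pseudo-regret is the expected regret.

For losses in $[0,1]$, the optimal rate is $\sqrt{T\log N}$ when the whole loss vector is revealed after each round \citep[see][]{CBL}. With bandit feedback, where only $l_{I_t,t}$ is revealed, the Exp3 algorithm achieves $O(\sqrt{NT\log N})$ \citep{Auer}, and \citet{AB} improved this to the optimal $O(\sqrt{NT})$. Thus the logarithm is necessary under full information and unnecessary under bandit feedback. For second-order bounds, in which $NT$ is replaced by a sum of squared losses, the bandit bounds surveyed below still carry a logarithm. We ask what should replace it, in a model that contains both kinds of feedback.

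\subsection{The Model}
We use the model of \citet{GG}. Together with $\bl_t$, the adversary picks a vector of lower bounds $\blb_t\in\RR^N$, so that the \emph{slacks} $s_{i,t}=l_{i,t}-\lb_{i,t}$ are non-negative. After making its choice, the learner observes $l_{I_t,t}$ and $\blb_t$. Full information is the case $\blb_t=\bl_t$, and the bandit problem with non-negative losses is the case $\blb_t=\mathbf 0$. Let
\[
q=\sum_{t=1}^T\Big(\max_i\lb_{i,t}-\min_i\lb_{i,t}\Big)^2,\qquad
\sigma_i=\Big(\sum_{t=1}^T s_{i,t}^2\Big)^{1/2},\qquad
\ubQ=q+\|\bsig\|^2\;.
\]
We call $\bsig=(\sigma_1,\ldots,\sigma_N)$ the \emph{slack profile}. The main theorem of \citet{GG} states that their algorithm Exp3.LB, tuned with $\ubQ$ or an upper bound on it, has pseudo-regret $O(\sqrt{\ubQ\log N})$ against an oblivious adversary. They also give a lower bound of $\Omega(\sqrt{\ubQ})$, and suggest that finer constraints on the losses may call for finer bounds.

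\subsection{Summary of Results}
For a non-negative vector $\bx$ with sorted entries $x_{(1)}\ge\cdots\ge x_{(N)}$, define the Lorentz norm
\[
\|\bx\|_{2,1}=\sum_{r=1}^N\frac{x_{(r)}}{\sqrt r}\;.
\]
Our main result (Theorem~\ref{thm:main}) is an algorithm, Toll.LB, that satisfies
\[
\psR_{Toll.LB,T}\le\E\sqrt{(4+\log N)\,q}+73\,\E\|\bsig\|_{2,1}
\]
against every adaptive adversary. The algorithm knows only $N$, and no bound on the losses is assumed.

Since $\|\bsig\|\le\|\bsig\|_{2,1}\le\|\bsig\|\sqrt{1+\log N}$, this implies the bound of Exp3.LB without tuning, with a larger numerical constant. It saves a factor of order $\sqrt{\log N}$ in the bandit term whenever $\|\bsig\|_{2,1}=O(\|\bsig\|)$. This is the case if the non-zero $\sigma_i$ are of the same order, or if $\sigma_{(r)}$ is proportional to $r^{-\alpha}$ for any fixed $\alpha\ge0$ other than $1/2$.

If the learner is given a bound $a_i\ge\sigma_i$ for each expert, a variant of the algorithm replaces the bandit term by $5\|\ba\|$ (Theorem~\ref{thm:budgets}). The logarithm then disappears from this term for all profiles.

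Both results are tight up to universal constants (Theorem~\ref{thm:lower}). For every $Q\ge0$, every $a_1\ge\cdots\ge a_N>0$, and every $T\ge N\lceil\|\ba\|^2/a_N^2\rceil$, the minimax pseudo-regret is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Constraints & Adversary & Minimax pseudo-regret\\
\hline
$q\le Q$ and $\sigma_i\le a_i$ for all $i$ & oblivious or adaptive & $\Theta(\sqrt{Q\log N}+\|\ba\|)$\\
$q\le Q$ and $\sigma_{(r)}\le a_r$ for all $r$ & adaptive & $\Theta(\sqrt{Q\log N}+\|\ba\|_{2,1})$\\
\hline
\end{tabular}
\end{center}
Toll.LB attains the second rate for all $Q$ and $\ba$ at once. For an oblivious adversary under the second set of constraints, we show only that the bandit term is of an order between $\|\ba\|$ and $\|\ba\|_{2,1}$.

\subsection{Related Work}
The closest work is that of \citet{GG}, from which we take the model and the loss estimates. Most other comparable results concern the bandit case, where $\|\bsig\|^2=\sum_t\|\bl_t\|^2$. \citet{BCL} proved a tuned bound of $O(\|\bsig\|\sqrt{\log N}+N\log T)$ for losses in $[-1,1]$. \citet{TIH} obtained this without tuning, as well as $O(\|\bsig\|\sqrt{\log N}+(NT\log N)^{1/3})$ for losses in $[0,1]$. For losses in $[0,1]$ with at most $m$ non-zero entries per round, \citet{KP} gave a bound of $O(\sqrt{mT\log(eN/m)})$ when $m$ is known. Algorithms for losses of unknown range were given by \citet{PA} and \citet{CZ}, with logarithmic factors and additional terms that depend on the range. Several of these works allow signed losses, whereas our slacks must be non-negative. Recently, \citet{Zhang} removed the logarithm from the first-order bound, obtaining $O(\sqrt{NL^*}+N)$, where $L^*$ is the loss of the best expert. That bound and ours are incomparable.

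For undirected feedback graphs with average independence number $\alpha$, \citet{EECC} proved a bound of $O(\sqrt{\alpha T\log(eN/\alpha)})$. \citet{CHZ} found the optimal rate for a fixed union of cliques. We compare with these results in Section~\ref{sec:special}.

Our algorithm follows the regularized leader, and several of its parts are known. The square-root (Tsallis) regularizer goes back to \citet{AB}. Adaptive expert-dependent weights for it appear in \citet{JLL}, and it was combined with the entropy by \citet{ZS}, among others. The weight of the entropy is tuned in the manner of AdaHedge \citep{dR}. The new part is the system of tolls and its analysis. The nearest idea we know of is the increasing learning rate of \citet{ALNS}, which produces negative regret when a probability becomes very small. Our tolls produce negative regret when many different experts have had a large probability.

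\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} presents Toll.LB and proves the main theorem, which Section~\ref{sec:special} applies to particular kinds of feedback. Section~\ref{sec:variants} treats known slack budgets, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. Two standard facts are proved in the appendix.

\section{Miscellaneous Notation}\label{sec:notation}
Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $\Delta_N$ is the probability simplex, and $(x)_+=\max\{x,0\}$. We write $H$ for the entropy and $\KL$ for the relative entropy, both with natural logarithms. A fraction whose numerator is zero is taken to be zero. We let $d_t=\max_i\lb_{i,t}-\min_i\lb_{i,t}$ and $\sigma_{i,t}=(\sum_{t'\le t}s_{i,t'}^2)^{1/2}$, so that $q=\sum_td_t^2$ and $\sigma_i=\sigma_{i,T}$.

An adversary is a deterministic function of the learner's past choices. Our upper bounds are proved against each fixed expert, so they extend to randomized adversaries by conditioning. We write $\E_t$ for expectation given $I_1,\ldots,I_{t-1}$. For our algorithms these choices determine $\bp_t$, $\bl_t$ and $\blb_t$, and every random variable takes finitely many values.

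\section{Best Experts with Tolls}\label{sec:main}
We first describe the idea. If the square-root regularizer gives expert $i$ a weight of about $\sigma_i$, then estimating its slacks costs about $\sigma_i\sqrt{\max_tp_{i,t}}$. The sum of these costs may be as large as $\sum_i\sigma_i$, because the experts can take turns at having a large probability. We therefore add a toll $D$ to the estimated loss of any expert whose probability exceeds a threshold $\theta$. The best expert is charged at most $D$, while the analysis gains $\theta D$ from every expert that pays. If many more than $1/\theta$ experts cross the threshold, the toll makes a profit that covers their estimation costs.

Let $K=\lceil\log_2N\rceil$, let $\theta_k=2^{-k}$ for $0\le k<K$, and let $\theta_K=0$. The \emph{level} of a number $p\in(0,1]$ is the index $k\in\{1,\ldots,K\}$ with $\theta_k<p\le\theta_{k-1}$. Thus a number of level $k$ is at most $2^{1-k}$.

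After round $t$ the algorithm holds estimated cumulative losses $\tbL_t$, regularization weights $\tau_t$ and $\beta_{i,t}$, a toll $D_{k,t}$ for each level, and the part $y_{i,k,t}\in[0,D_{k,t}]$ of that toll which expert $i$ has paid. These define the function
\[
F_t(\bp)=\bp\cdot\tbL_t-\tau_tH(\bp)-2\sum_{i=1}^N\beta_{i,t}\sqrt{p_i}
+\sum_{i=1}^N\sum_{k=1}^K\Big(y_{i,k,t}\min\{p_i,\theta_k\}+D_{k,t}(p_i-\theta_k)_+\Big)\;.
\]
Each term of the double sum has slope $y_{i,k,t}$ below its threshold and slope $D_{k,t}\ge y_{i,k,t}$ above it. Hence $F_t$ is continuous and convex on $\Delta_N$. It is also separable, and is described by $O(N\log N)$ numbers.

\begin{algorithm}[ht]
\caption{Toll.LB}
Set $\tbL_0$, $\tau_0$, and all $\beta_{i,0}$, $D_{k,0}$, $y_{i,k,0}$ to zero.\\
For each round $t=1,2,\ldots$
\begin{enumerate}
\item Let $\bp_t$ minimize $F_{t-1}$ over $\Delta_N$, with ties broken by a fixed rule. Draw $I_t\sim\bp_t$.
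\item Let $y_{i,k,t}=D_{k,t-1}$ if $p_{i,t}>\theta_k$, and $y_{i,k,t}=y_{i,k,t-1}$ otherwise.
\item Let $\tl_{i,t}=\lb_{i,t}+s_{i,t}\Ind{I_t=i}/p_{i,t}$ and $\tbL_t=\tbL_{t-1}+\tbl_t$.
\item Let $\delta_t=\min\{d_t,d_t^2/(8\tau_{t-1})\}$, with $\delta_t=d_t$ if $\tau_{t-1}=0$,\\ and let $\tau_t=\tau_{t-1}+\delta_t/\log N$.
\item Let $\beta_{i,t}=\big(\beta_{i,t-1}^2+s_{i,t}^2\Ind{I_t=i}/p_{i,t}\big)^{1/2}$.
\item Let $k_t$ be the level of $p_{I_t,t}$, and let $D_{k,t}=D_{k,t-1}+c_t\Ind{k=k_t}$, where
\[
c_t=\frac{2s_{I_t,t}^2}{\beta_{I_t,t-1}\sqrt{p_{I_t,t}}+s_{I_t,t}}\;.
\]
\end{enumerate}
\end{algorithm}

The first part of the analysis does not depend on how the thresholds and tolls are chosen. We state it in a form that will also serve in Section~\ref{sec:variants}.

\begin{lemma}\label{lem:potential}
Consider Toll.LB with any of the following changes. The number $K$ is arbitrary, and the thresholds are numbers $\theta_{i,k}\ge0$ that may depend on the expert. The initial values $\beta_{i,0}$ and $D_{k,0}$ are any non-negative numbers. Step~6 is any update under which no toll decreases. The increment of $\beta_{i,t}^2$ in step~5 is multiplied by a constant $\kappa\in\{0,1\}$. Define
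\[
c_t=\frac{(1+\kappa)s_{I_t,t}^2}{\beta_{I_t,t-1}\sqrt{p_{I_t,t}}+s_{I_t,t}}\;,\qquad
Z=\sum_{t=1}^Tc_t+\sum_{k=1}^KD_{k,T}-\sum_{i=1}^N\sum_{k=1}^K\theta_{i,k}\,y_{i,k,T}\;.
\]
Then the pseudo-regret is at most $\E\sqrt{(4+\log N)\,q}+2\|\bbeta_0\|+\E Z$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\min_{\Delta_N}F_t$. We pass from $F_{t-1}$ to $F_t$ in two steps.

First let $F_{t-\frac12}$ be $F_{t-1}$ with each $y_{i,k,t-1}$ replaced by $y_{i,k,t}$. It is convex because $y_{i,k,t}\le D_{k,t-1}$. A term changes only if $p_{i,t}>\theta_{i,k}$, so in a neighborhood of $\bp_t$ the difference $F_{t-\frac12}-F_{t-1}$ is the constant
\[
Y_t=\sum_{i,k}\theta_{i,k}(y_{i,k,t}-y_{i,k,t-1})\;.
\]
Thus $\bp_t$ is a local, and hence a global, minimizer of $F_{t-\frac12}$, with value $\Phi_{t-1}+Y_t$.

Fix $\bp\in\Delta_N$ and write
\[
I=I_t,\quad s=s_{I,t},\quad u=\sqrt{p_I/p_{I,t}},\quad b=\beta_{I,t-1}\sqrt{p_{I,t}},\quad b'=\beta_{I,t}\sqrt{p_{I,t}}=\sqrt{b^2+\kappa s^2}\;.
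\]
Here $p_{I,t}>0$ because $I$ was drawn. If $\tau_{t-1}>0$, then all coordinates of $\bp_t$ are positive: moving mass $\epsilon$ to a zero coordinate would change the objective by at most $\tau_{t-1}\epsilon\log\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. In either case, $\psi(\bx)=-\tau_{t-1}H(\bx)-2\beta_{I,t-1}\sqrt{x_I}$ is differentiable at $\bp_t$. The function $f=F_{t-\frac12}-\psi$ is convex, so for $0<\epsilon<1$ the optimality of $\bp_t$ gives
\[
0\le\epsilon\big(f(\bp)-f(\bp_t)\big)+\psi\big(\bp_t+\epsilon(\bp-\bp_t)\big)-\psi(\bp_t)\;.
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$, we get $f(\bp)-f(\bp_t)\ge-\nabla\psi(\bp_t)\cdot(\bp-\bp_t)$. Therefore $F_{t-\frac12}(\bp)$ exceeds the minimum by at least the Bregman divergence of $\psi$, that is,
\begin{equation}\label{eq:half}
F_{t-\frac12}(\bp)\ge\Phi_{t-1}+Y_t+\tau_{t-1}\KL(\bp\|\bp_t)+b(u-1)^2\;,
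\end{equation}
where the $\KL$ term is absent if $\tau_{t-1}=0$.

For the second step, since $H\le\log N$ and no toll decreases,
\begin{equation}\label{eq:second}
F_t(\bp)-F_{t-\frac12}(\bp)\ge\bp\cdot\blb_t+su^2-\delta_t-2(b'-b)u\;.
\end{equation}
Let $v\in[0,1]$ be the total variation distance between $\bp$ and $\bp_t$. By Pinsker's inequality, $\KL(\bp\|\bp_t)\ge2v^2$, and so
\begin{equation}\label{eq:full}
(\bp_t-\bp)\cdot\blb_t-\tau_{t-1}\KL(\bp\|\bp_t)\le d_tv-2\tau_{t-1}v^2\le\delta_t\;.
\end{equation}
If $s>0$, the terms that involve $u$ satisfy
\begin{equation}\label{eq:bandit}
b(u-1)^2+su^2-2(b'-b)u=(b+s)u^2-2b'u+b\ge b-\frac{b^2+\kappa s^2}{b+s}=s-c_t\;.
\end{equation}
If $s=0$, the left-hand side is $b(u-1)^2\ge0=s-c_t$ as well. We have $\bp_t\cdot\tbl_t=\bp_t\cdot\blb_t+s$, so combining \eqref{eq:half}--\eqref{eq:bandit} and minimizing over $\bp$ gives
\[
\Phi_t\ge\Phi_{t-1}+Y_t+\bp_t\cdot\tbl_t-2\delta_t-c_t\;.
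\]
By the Cauchy--Schwarz inequality, $\Phi_0\ge-2\|\bbeta_0\|$. Evaluating $F_T$ at the $j$th vertex of the simplex gives $\Phi_T\le\tL_{j,T}+\sum_kD_{k,T}$. Summing over $t$, we obtain for every $j$ that
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^T\bp_t\cdot\tbl_t-\tL_{j,T}\le2\sum_{t=1}^T\delta_t+2\|\bbeta_0\|+Z\;.
\end{equation}
Let $\Gamma_t=\sum_{t'\le t}\delta_{t'}=\tau_t\log N$. Then
\[
\Gamma_t^2-\Gamma_{t-1}^2=2\delta_t\tau_{t-1}\log N+\delta_t^2\le\Big(\frac{\log N}{4}+1\Big)d_t^2\;,
\]
so $2\Gamma_T\le\sqrt{(4+\log N)\,q}$. Finally, $\E_t[\bp_t\cdot\tbl_t]=\bp_t\cdot\bl_t=\E_t\,l_{I_t,t}$ and $\E_t\,\tl_{j,t}=\lb_{j,t}+s_{j,t}\Ind{p_{j,t}>0}\le l_{j,t}$. Taking expectations in \eqref{eq:pathwise} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
For every horizon $T$ and every adaptive adversary,
\[
\psR_{Toll.LB,T}\le\E\sqrt{(4+\log N)\,q}+73\,\E\|\bsig\|_{2,1}\;.
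\]
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:potential} with $\kappa=1$ and $\bbeta_0=\mathbf 0$. It remains to show that $\E Z\le73\,\E\|\bsig\|_{2,1}$.

\emph{The costs not covered by tolls.} Let
\[
E_{k,t}=\{i:\ p_{i,t'}>\theta_k\text{ for some }t\le t'\le T\}\;,\qquad E_{k,T+1}=\emptyset\;.
\]
The amount $c_t$ is added to the toll of level $k_t$ at the end of round $t$. By step~2, it is included in $y_{i,k_t,T}$ exactly when $i\in E_{k_t,t+1}$. Since $\sum_kD_{k,T}=\sum_tc_t$, it follows that
\begin{equation}\label{eq:Z}
Z=\sum_{t=1}^Tc_t\big(2-\theta_{k_t}|E_{k_t,t+1}|\big)\;.
\end{equation}
Let $t_k$ be the first round $t\in\{1,\ldots,T\}$ with $\theta_k|E_{k,t+1}|<2$. Call a pair $(i,t)$ \emph{late} if $p_{i,t}>0$ and $t\ge t_k$, where $k$ is the level of $p_{i,t}$. A summand of \eqref{eq:Z} can be positive only if $(I_t,t)$ is late, so
\begin{equation}\label{eq:late}
Z\le2\sum_{t:\,(I_t,t)\text{ late}}c_t\;.
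\end{equation}

\emph{Few experts have a large late probability.} For $k<K$ we have $|E_{k,t_k+1}|<2\cdot2^k$, and fewer than $2^k$ experts exceed $\theta_k$ on round $t_k$. Hence $|E_{k,t_k}|\le3\cdot2^k$. This also holds for $k=K$, since $N\le2^K$.

Let $\mu_i$ be the maximum of $p_{i,t}$ over the late pairs $(i,t)$, or zero if there are none. Suppose that $\mu_{(r)}$ is positive and has level $k$. Each of the $r$ experts with the largest $\mu_i$ then belongs to $E_{k',t_{k'}}$ for some $k'\le k$. Thus $r\le3\sum_{k'=1}^k2^{k'}<6\cdot2^k$, and $\mu_{(r)}\le2^{1-k}<12/r$. By the rearrangement inequality,
\begin{equation}\label{eq:W}
W:=\sum_{i=1}^N\sigma_i\sqrt{\mu_i}\le\sum_{r=1}^N\sigma_{(r)}\sqrt{\mu_{(r)}}\le\sqrt{12}\,\|\bsig\|_{2,1}\;.
\end{equation}

\emph{Splitting a single cost.} The weight $\beta_{i,t}$ may be far from $\sigma_{i,t}$ in either direction. To handle both cases, define
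\[
\gamma_{i,t}=\min\{\beta_{i,t},\sigma_i\}-\min\{\beta_{i,t-1},\sigma_i\}\;,\qquad
g_{i,t}=\min\Big\{s_{i,t},\ \frac{s_{i,t}^2}{\sigma_{i,t}\sqrt{p_{i,t}}}\Big\}\;,
\]
the latter for $p_{i,t}>0$. Both are non-negative, and $g_{i,t}$ is determined by $I_1,\ldots,I_{t-1}$. We claim that
\begin{equation}\label{eq:split}
c_t\le4\sqrt{p_{I_t,t}}\,\gamma_{I_t,t}+2g_{I_t,t}\;.
\end{equation}
Use $I,s,b,b'$ as in the proof of Lemma~\ref{lem:potential}. We may assume that $s>0$, and we have $c_t=2s^2/(b+s)$ and $b'=\sqrt{b^2+s^2}\le b+s$. If $\beta_{I,t}\le\sigma_{I,t}$, then
\[
\sqrt{p_{I,t}}\,\gamma_{I,t}=b'-b=\frac{s^2}{b+b'}\ge\frac{s^2}{2(b+s)}=\frac{c_t}{4}\;.
\]
Otherwise $b+s\ge b'>\sigma_{I,t}\sqrt{p_{I,t}}$. Since also $b+s\ge s$, we get $c_t\le2g_{I,t}$. This proves \eqref{eq:split}.

\emph{Summing the late costs.} Since $\sum_t\gamma_{i,t}\le\sigma_i$,
\begin{equation}\label{eq:gamma}
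\sum_{t:\,(I_t,t)\text{ late}}\sqrt{p_{I_t,t}}\,\gamma_{I_t,t}\le W\;.
\end{equation}
Let $G_{k,t}$ be the set of experts whose probability on round $t$ has level $k$, and define the martingales
\[
M_{k,t}=\sum_{t'\le t}\ \sum_{i\in G_{k,t'}}g_{i,t'}\big(\Ind{I_{t'}=i}-p_{i,t'}\big)\;,\qquad M_k^*=\max_{0\le t\le T}|M_{k,t}|\;.
\]
The round $t_k$ depends on the future, so we use it only in pathwise inequalities. We have $s_{i,t}^2/\sigma_{i,t}\le2(\sigma_{i,t}-\sigma_{i,t-1})$, and hence $p_{i,t}g_{i,t}\le2\sqrt{\mu_i}\,(\sigma_{i,t}-\sigma_{i,t-1})$ for every late pair. Therefore
\begin{align}
\sum_{t:\,(I_t,t)\text{ late}}g_{I_t,t}
&=\sum_{(i,t)\text{ late}}p_{i,t}g_{i,t}+\sum_{k=1}^K(M_{k,T}-M_{k,t_k-1})\nonumber\\
&\le2W+\sum_{k=1}^K(M_{k,T}+M_k^*)\;.\label{eq:g}
\end{align}
Together, \eqref{eq:late}, \eqref{eq:split}, \eqref{eq:gamma} and \eqref{eq:g} give
\[
Z\le16W+4\sum_{k=1}^K(M_{k,T}+M_k^*)\;.
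\]
Let $X_k=\sum_t\sum_{i\in G_{k,t}}s_{i,t}^2$, so that $\sum_kX_k\le\|\bsig\|^2$. The conditional variances of the $k$th martingale add up to
\[
V_k=\sum_t\E_t(M_{k,t}-M_{k,t-1})^2\le\sum_t\sum_{i\in G_{k,t}}p_{i,t}g_{i,t}^2\le2^{1-k}X_k\;.
\]
By the Cauchy--Schwarz inequality, $\sum_k\sqrt{V_k}\le\sqrt2\,\|\bsig\|$. We have $\E M_{k,T}=0$, and $\E M_k^*\le3\,\E\sqrt{V_k}$ by Lemma~\ref{lem:martingale} in the appendix. Using \eqref{eq:W} and Lemma~\ref{lem:norm}(i), we conclude that
\[
\E Z\le16\sqrt{12}\;\E\|\bsig\|_{2,1}+12\sqrt2\;\E\|\bsig\|\le73\,\E\|\bsig\|_{2,1}\;.\qedhere
\]
\end{proof}

\subsection{Unknown Horizon and Scale}
The slacks of unchosen experts are never observed, so a learner cannot compute $\ubQ$. For this reason the untuned bound of \citet{GG} assumes losses in $[0,1]$ and replaces each $s_{i,t}$ by $1-\lb_{i,t}$. The result can be of order $\sqrt{NT\log N}$ however small the slacks are. Theorem~\ref{thm:main}, Lemma~\ref{lem:norm}(i) and Jensen's inequality show that this replacement is unnecessary.

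\begin{corollary}[no tuning]
For every $T$ and every adaptive adversary,
\[
\psR_{Toll.LB,T}\le74\sqrt{(4+\log N)\,\E\ubQ}\;.
\]
\end{corollary}

\section{Special Feedback Settings}\label{sec:special}
Under full information $\bsig=\mathbf 0$, and Theorem~\ref{thm:main} gives the known rate $\sqrt{q\log N}$. Under bandit feedback $q=0$, and the bound has no explicit dependence on $N$.

\begin{corollary}[bandit feedback]\label{cor:bandit}
For arbitrary non-negative losses, $\psR_{Toll.LB,T}\le73\,\E\|\bsig\|_{2,1}$, where $\sigma_i^2=\sum_tl_{i,t}^2$. In particular, if all losses lie in $[0,b]$ and $\sum_t\|\bl_t\|^2\le mb^2T$ for an integer $1\le m\le N$, then
\[
\psR_{Toll.LB,T}\le73\,b\sqrt{mT}\,\big(2+\sqrt{\log(N/m)}\big)\;.
\]
\end{corollary}

The second statement follows from Lemma~\ref{lem:norm}(ii). It gives the rate of \citet{AB} for $m=N$, and the rate of \citet{KP} for $m$-sparse losses, without knowledge of $m$, $b$ or $T$. The first statement can be stronger than all the bandit bounds quoted in the introduction. Suppose that the experts can be ranked, in an order unknown to the learner, so that the $r$th one has losses in $[0,r^{-3/4}]$. Then the earlier second-order bounds give $O(\sqrt{T\log N})$ at best, the first-order bound gives $O(N^{1/8}\sqrt T+N)$, and Corollary~\ref{cor:bandit} gives $O(\sqrt T)$.

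Next suppose that the losses lie in $[0,1]$, and that on round $t$ the losses of a set $S_t$ of experts are revealed in addition to the learner's own. The sets are fixed in advance but are not known to the learner. As in \citet{GG}, we take $\lb_{i,t}=l_{i,t}\Ind{i\in S_t}$. If $T_i$ is the number of rounds with $i\notin S_t$, then $q\le T$ and $\sigma_i^2\le T_i$.

\begin{corollary}[variable set feedback]\label{cor:sets}
In this setting,
\[
\psR_{Toll.LB,T}\le\sqrt{(4+\log N)\,T}+73\sum_{r=1}^N\sqrt{T_{(r)}/r}\;.
\]
\end{corollary}

Let $m$ be the average of $N-|S_t|$, rounded up to a positive integer. The bound of \citet{GG} for this setting is $O(\sqrt{mT\log N})$. The result of \citet{EECC}, applied to a clique on $S_t$, gives $O(\sqrt{mT\log(eN/m)})$. By Lemma~\ref{lem:norm}(ii), the bound of Corollary~\ref{cor:sets} is never of larger order than either. If the non-zero $T_i$ are of the same order, it is $O(\sqrt{T(m+\log N)})$. For a set that does not change with time, this last rate also follows from \citet{CHZ}.

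\section{A Variant for Known Slack Budgets}\label{sec:variants}
Suppose that the learner is given a non-zero vector $\ba$ such that $\sigma_i\le a_i$ for every $i$, on every play of the game. The weights and tolls can then be fixed in advance. Let $w_i=a_i^2/\|\ba\|^2$, and choose $K\ge1$ such that $4^Kw_i\ge1$ whenever $w_i>0$. The algorithm Toll.LB.B is Toll.LB with
\[
\theta_{i,k}=4^{k-1}w_i\;,\qquad D_{k,t}=2^{1-k}\|\ba\|\;,\qquad\beta_{i,t}=a_i\qquad\text{for all }t\ge0\;,
\]
so that steps 5 and 6 are omitted.

\begin{theorem}\label{thm:budgets}
For every $T$ and every adaptive adversary that respects the budgets $\ba$,
\[
\psR_{Toll.LB.B,T}\le\E\sqrt{(4+\log N)\,q}+5\|\ba\|\;.
\]
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:potential} with $\kappa=0$ and $\bbeta_0=\ba$. An expert with $a_i=0$ has zero slacks and zero thresholds, so it does not contribute to $Z$, and the sums below range over the other experts. Let $m_i$ be the number of indices $k$ with $\max_tp_{i,t}>\theta_{i,k}$. Then $\max_tp_{i,t}\le4^{m_i}w_i$. Since $c_t\le s_{I_t,t}^2/(a_{I_t}\sqrt{p_{I_t,t}})$,
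\[
\E\sum_tc_t\le\E\sum_i\sum_t\frac{\sqrt{p_{i,t}}\,s_{i,t}^2}{a_i}\le\E\sum_ia_i2^{m_i}\sqrt{w_i}=\|\ba\|\,\E\sum_iw_i2^{m_i}\;.
\]
Expert $i$ pays exactly the tolls $1,\ldots,m_i$, so
\[
\sum_{i,k}\theta_{i,k}\,y_{i,k,T}=\|\ba\|\sum_iw_i\sum_{k=1}^{m_i}2^{k-1}=\|\ba\|\sum_iw_i(2^{m_i}-1)\;.
\]
Since $\sum_iw_i=1$ and $\sum_kD_{k,T}\le2\|\ba\|$, we get $\E Z\le3\|\ba\|$. Adding $2\|\bbeta_0\|=2\|\ba\|$ proves the theorem.
\end{proof}

For variable set feedback we may take $a_i=\sqrt{T_i}$. Knowing the counts $T_i$, though not the sets themselves, is therefore enough for a bound of $O\big(\sqrt{T\log N+\sum_t(N-|S_t|)}\big)$.

\section{Lower Bounds}\label{sec:lower}
We now show that Theorems~\ref{thm:main} and~\ref{thm:budgets} are tight for every profile. The learner may know $T$, $Q$ and $\ba$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $Q\ge0$, $a_1\ge\cdots\ge a_N>0$, and $T\ge N\lceil\|\ba\|^2/a_N^2\rceil$. For every learner $A$:
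\begin{enumerate}
\item[(i)] There is an oblivious adversary with $q\le Q$ and $\sigma_i\le a_i$ for all $i$, such that $\psR_{A,T}\ge c\,(\sqrt{Q\log N}+\|\ba\|)$.
\item[(ii)] There is an adaptive adversary with $q\le Q$ and $\sigma_{(r)}\le a_r$ for all $r$ on every play, such that $\psR_{A,T}\ge c\,(\sqrt{Q\log N}+\|\ba\|_{2,1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B=\lceil\|\ba\|^2/a_N^2\rceil$ and $h=\lfloor\log_2N\rfloor$. We give four constructions, which force pseudo-regret at least
\[
\tfrac12\sqrt{Qh}\;,\qquad\tfrac{3}{20}\,a_1\;,\qquad\tfrac1{160}\|\ba\|\;,\qquad\tfrac1{100}\big(\|\ba\|_{2,1}-a_1\big)\;,
\]
respectively. The first three satisfy the requirements of (i), and all four satisfy those of (ii). Choosing the best applicable construction proves both parts.

Each construction draws an adversary and an expert $J$ at random before the game, and we bound $\E[L_{A,T}-L_{J,T}]$ from below. By averaging, some fixed adversary and fixed expert achieve the same bound. Each construction lasts at most $NB$ rounds and is then padded with zeros. In the last three, $\blb_t=\mathbf 0$ throughout.

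Two random objects are used more than once. The \emph{chain} $U_h\supset\cdots\supset U_0$ starts with $U_h=\{1,\ldots,2^h\}$, and $U_{k-1}$ is a uniformly random half of $U_k$. A \emph{block} consists of $B$ rounds, each with an independent coin that succeeds with probability $1/B$. The first round whose coin succeeds, if any, is the \emph{test} round. All losses in the block after the test are zero, and the other rounds, including the test, are called \emph{live}. A live round is the test with conditional probability $1/B$. The expected number of live rounds is $B(1-(1-1/B)^B)\ge3B/5$.

\emph{First construction.} Draw the chain and let $U_0=\{J\}$. For $k=h,\ldots,1$, play one round with $\blb_t=\bl_t$, in which the experts in $U_{k-1}$ lose $0$ and the others lose $\sqrt{Q/h}$. Then $q=Q$, $\bsig=\mathbf 0$ and $L_{J,T}=0$. On each round the learner misses $U_{k-1}$ with probability at least $1/2$, so its expected loss is at least $\frac12\sqrt{Qh}$.

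\emph{Second construction.} Draw $J$ uniformly from $\{1,2\}$ and play one block. Each expert $i\ge2$ loses $a_1/(2B)$ on every live round. Expert $1$ loses $a_1$ on the test round if $J=2$, and has no other losses. Then $\sigma_1\le a_1$, and $\sigma_i^2\le a_1^2/(4B)\le a_N^2$ for $i\ge2$. Observations made before the test do not depend on $J$. Hence on a live round the learner has conditional expected loss $a_1/(2B)$, whichever expert it picks, while $J$ has $a_1/(4B)$. The expected regret is at least $\frac3{20}a_1$.

\emph{Third construction.} By scaling, assume that $\|\ba\|=1$. Let $w_i=a_i^2$, so that $Bw_i\ge1$. If $w_1>1/18$, the second construction already gives more than $1/160$, so assume $w_1\le1/18$. Let $\epsilon=1/40$ and $m_i=\lfloor1/(2w_i)\rfloor\ge1/(4w_i)$.

We define a distribution $\Pr_0$ on $B$ rounds of losses, independently for each expert. Until expert $i$ has made $m_i$ jumps, on each round it jumps with probability $\epsilon/(Bw_i)$. It loses $w_i$ when it jumps and $0$ when it does not. After $m_i$ jumps it loses $\epsilon/B$ on every round. Thus its conditional expected loss is always $\epsilon/B$, and $\sigma_i^2\le w_i/2+\epsilon^2/B\le w_i$. Let $\Pr_j$ be obtained from $\Pr_0$ by setting all losses of expert $j$ to zero. If $n_j$ is the number of times the learner picks $j$ in these rounds, its expected regret with respect to $j$ under $\Pr_j$ is $\epsilon\,(1-\E_{\Pr_j}n_j/B)$.

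Let $\nu_j=\lceil8Bw_j\rceil\le9Bw_j\le B/2$. Couple the games under $\Pr_0$ and $\Pr_j$ so that they agree until the learner sees a positive loss of $j$. Under $\Pr_0$, the probability of seeing a jump in the first $\nu_j$ picks of $j$ is at most $\nu_j\epsilon/(Bw_j)\le9\epsilon$. By Markov's inequality, the probability that $j$ ever reaches $m_j$ jumps is at most $\epsilon/(w_jm_j)\le4\epsilon$. Hence $\Pr_j(n_j\ge\nu_j)\le\Pr_0(n_j\ge\nu_j)+13\epsilon$, and
\[
\sum_jw_j\Pr_j(n_j\ge\nu_j)\le\sum_j\frac{\E_{\Pr_0}n_j}{8B}+13\epsilon=\frac18+\frac{13}{40}<\frac12\;.
\]
So some $J$ has $\Pr_J(n_J\le B/2)\ge1/2$, and the expected regret under $\Pr_J$ is at least $\epsilon/4=1/160$.

\emph{Fourth construction.} Draw the chain and let $U_0=\{J\}$. Set $a_{2^{h+1}}=0$, and for $1\le k\le h$ let
\[
v_k=\tfrac12\big(a_{2^k}^2-a_{2^{k+1}}^2\big)\;,\qquad m_k=\lceil2^k/4\rceil\;,\qquad b_k=\sqrt{v_k/m_k}\;.
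\]
The game has phases $k=h,\ldots,1$, and phase $k$ consists of $m_k$ blocks. There are $2^{h-1}\le N$ blocks in total. Within phase $k$, an expert of $U_k$ is \emph{marked} if the learner has picked it on an earlier test round of that phase. The losses on live rounds are as follows.
\begin{itemize}
\item Each expert outside $U_k$ loses $b_k/B$ on every live round.
\item The experts in $U_k$ have losses only on test rounds. On such a round the unmarked members of $U_{k-1}$ lose $0$, and all other members of $U_k$ lose $b_k$.
\end{itemize}

We first check the budgets. Phase $k$ adds at most $v_k$ to $\sigma_i^2$ if $i\in U_k$, and at most $v_k/B$ otherwise. The contributions of the second kind total at most $a_2^2/(2B)\le a_N^2/2$. Since $\sum_{k'\ge k}v_{k'}=a_{2^k}^2/2$, the $2^{k-1}$ experts in $U_k\setminus U_{k-1}$ have $\sigma_i\le a_{2^k}$. Also $\sigma_J\le a_1$, and $\sigma_i\le a_N$ outside $U_h$. Thus $\sigma_{(r)}\le a_r$ for all $r$.

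Now consider a live round of phase $k$, and let $n=2^k$. Condition on $U_h,\ldots,U_k$, on the coins of earlier rounds, on the learner's choices up to and including this round, and on which marked experts belong to $U_{k-1}$. These determine everything the learner has observed. Consequently, $U_{k-1}$ is uniform among the halves of $U_k$ that are consistent with the conditioning, and $J$ is uniform in $U_{k-1}$. Suppose that $z$ experts are marked and $z'$ of them are in $U_{k-1}$, so that $z'\le z\le m_k-1<n/4$.

An unmarked expert of $U_k$ belongs to $U_{k-1}$ with probability $(n/2-z')/(n-z)$, and every other expert has conditional expected loss $b_k/B$. The expert $J$ is unmarked with probability $(n/2-z')/(n/2)$. The conditional expected regret on this round is therefore at least
\[
\frac{b_k}{B}\Big(\frac n2-z'\Big)\Big(\frac2n-\frac1{n-z}\Big)\ge\frac{b_k}{B}\cdot\frac n4\cdot\frac2{3n}=\frac{b_k}{6B}\;.
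\]
Phase $k$ thus contributes at least $m_kb_k/10\ge\sqrt{2^kv_k}/20$ to the expected regret. Finally, $a_{2^k}\le\sqrt2\sum_{k'\ge k}\sqrt{v_{k'}}$, and so
\[
\|\ba\|_{2,1}-a_1\le\sum_{k=1}^h2^{k/2}a_{2^k}\le\frac{\sqrt2}{1-2^{-1/2}}\sum_{k=1}^h\sqrt{2^kv_k}\le5\sum_{k=1}^h\sqrt{2^kv_k}\;.
\]
The expected regret is at least $(\|\ba\|_{2,1}-a_1)/100$, as claimed.
\end{proof}

Against adaptive adversaries, the ratio $\|\ba\|_{2,1}/\|\ba\|$ is therefore the price, in the bandit term, of not knowing which expert has which budget. It is of order $\sqrt{\log N}$ for $a_r=1/\sqrt r$, so the Lorentz norm in Theorem~\ref{thm:main} cannot be replaced by the Euclidean norm.

\section{Conclusion}\label{sec:conclusion}
The optimal pseudo-regret under lower-bounded loss feedback is the sum of a full-information term $\sqrt{q\log N}$ and a norm of the slack profile. The norm is Euclidean when the budget of each expert is known. When only the sorted budgets are known and the adversary is adaptive, it is the Lorentz norm, and Toll.LB attains this rate with no prior information at all.

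We have not determined the rate for oblivious adversaries with unassigned budgets, for those profiles on which the two norms have different orders. Our results also concern pseudo-regret only, and we have not tried to optimize the constants. It would be interesting to see whether tolls give similar bounds for general feedback graphs.

\appendix
\section*{Appendix A. Additional Claims}

\begin{lemma}\label{lem:norm}
Let $\bx\in\RR^N$ have non-negative entries.
\begin{enumerate}
\item[(i)] $\|\bx\|\le\|\bx\|_{2,1}\le\|\bx\|\sqrt{1+\log N}$.
\item[(ii)] If $\max_ix_i\le b$ and $\|\bx\|^2\le mb^2$ for an integer $1\le m\le N$, then $\|\bx\|_{2,1}\le b\sqrt m\,(2+\sqrt{\log(N/m)})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $r$ we have $\sqrt r\,x_{(r)}\le\sum_{r'\le r}x_{(r')}/\sqrt{r'}\le\|\bx\|_{2,1}$. Multiplying by $x_{(r)}/\sqrt r$ and summing gives $\|\bx\|^2\le\|\bx\|_{2,1}^2$. The upper bound in (i) follows from the Cauchy--Schwarz inequality. For (ii), the first $m$ terms add up to at most $2b\sqrt m$, and the others to at most $\|\bx\|(\sum_{r=m+1}^N1/r)^{1/2}\le b\sqrt{m\log(N/m)}$.
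\end{proof}

The next lemma is a standard consequence of the inequality of \citet{Lenglart}.

\begin{lemma}\label{lem:martingale}
Let $M_0=0,M_1,\ldots,M_T$ be a square-integrable martingale, and let $V=\sum_t\E_t(M_t-M_{t-1})^2$. Then $\E\max_t|M_t|\le3\,\E\sqrt V$.
\end{lemma}
\begin{proof}
Let $V^{(t)}$ be the sum of the first $t$ terms of $V$, which is determined before step $t$. For $u>0$, the martingale $M'$ with increments $(M_t-M_{t-1})\Ind{V^{(t)}\le u^2}$ agrees with $M$ on the event $V\le u^2$, and $\E(M_T')^2\le\E\min\{V,u^2\}$. By Kolmogorov's maximal inequality,
\[
\Pr\big(\max_t|M_t|>u\big)\le\Pr(V>u^2)+\E\min\{V/u^2,1\}\;.
\]
Integrating over $u>0$ gives $\E\sqrt V+2\,\E\sqrt V$ on the right-hand side.
\end{proof}

\end{document}
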